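\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert #1\rVert}
\newcommand*{\macheps}{\bm u}
\newcommand*{\cS}{\mathcal S}
\newcommand*{\cY}{\mathcal Y}
\newcommand*{\tg}{\tilde\gamma}
\newcommand*{\sP}{s_{\mathrm P}}
\newcommand*{\sR}{s_{\mathrm R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Attainable accuracy of mixed precision block PINVIT and LOBPCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block preconditioned inverse iteration (PINVIT) and the LOBPCG algorithm
compute the $k$ smallest eigenvalues of a real symmetric positive definite
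matrix $A$. We analyze both in a normwise rounding error model, with errors of
size $\epsilon$ in working precision and a preconditioner that may be applied
in lower precision. Let $\kappa$ be the condition number of $A$ and let
$g=1-\lambda_k/\lambda_{k+1}>0$. For fixed $k$ and fixed preconditioner
quality, a sufficiently good initial guess, and sufficiently small
$\epsilon\kappa$, we prove that the relative errors of the Ritz values of the
computed subspace decrease linearly to $O(\epsilon^2\kappa^2/g)$ for block
PINVIT and to $O(\epsilon^2\kappa^2/g^2)$ for LOBPCG. The earlier analysis by
Kressner, Ma, and Shao covers single-vector PINVIT and stops at
$O(\epsilon\kappa^{3/2})$. Examples with $k=1$ show that both new bounds are
attained in the model. With a sufficiently accurate lower precision Cholesky
preconditioner and bounded $\lambda_k/\lambda_1$, block PINVIT also reaches
residuals of size $O(\epsilon)\norm{A}_2$. In contrast, the model allows all
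residuals of LOBPCG to remain larger by a factor of order $\sqrt{\kappa/g}$,
even with an exact preconditioner.
\end{abstract}

\noindent\textbf{Keywords:} Symmetric eigenvalue problem, LOBPCG algorithm,
rounding error analysis, compound matrix

\noindent\textbf{MSC Classification:} 65F15, 65G50

\section{Introduction}
\label{sec:introduction}

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with
eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and condition number
$\kappa=\lambda_n/\lambda_1$. This work asks how accurately preconditioned
eigensolvers can compute the $k<n$ smallest eigenvalues and the associated
invariant subspace in floating-point arithmetic.

The simplest such solver is the preconditioned inverse iteration (PINVIT). For
$k=1$ and a preconditioner $T$, it reads
\[
x_{i+1}=x_i-T\bigl(Ax_i-\rho(x_i)x_i\bigr),
\qquad \rho(x)=\frac{x\trans Ax}{x\trans x}.
\]
If $\gamma=\norm{I-A^{1/2}TA^{1/2}}_2<1$ and $\rho(x_0)<\lambda_2$, then in
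exact arithmetic each step multiplies $(\rho-\lambda_1)/(\lambda_2-\rho)$ by at
most $(\gamma+(1-\gamma)\lambda_1/\lambda_2)^2$; see~\cite{KN2003,AKNOZ2017}.
Block versions are analyzed, also in exact arithmetic, in~\cite{N2002,O2006}.
In practice one usually prefers the locally optimal block preconditioned
conjugate gradient (LOBPCG) algorithm~\cite{K2001}, which extracts the next
iterate from a larger subspace by the Rayleigh--Ritz method.

Kressner, Ma, and Shao~\cite{KMS2023} accelerate these algorithms by applying
$T$ in lower precision. Their main theorem~\cite[Theorem~2]{KMS2023} treats
PINVIT with $k=1$. It shows that the factor above survives rounding errors of
size $\epsilon$ in working precision if $\gamma$ is increased by a term of order
\begin{equation}
\label{eq:kms}
\epsilon\kappa\,\max\biggl\{\frac{\sqrt{\lambda_1\lambda_n}}{\rho(x_i)-\lambda_1},
\frac{\sqrt{\lambda_2\lambda_n}}{\lambda_2-\rho(x_i)}\biggr\},
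\end{equation}
as long as the sum stays below one. The guarantee therefore ends when
$\rho(x_i)/\lambda_1-1$ is of order $\epsilon\kappa^{3/2}$. At that point the
resulting bounds on the eigenvector error and on the residual are only
proportional to $\sqrt\epsilon$.

Several other works address related questions. Alimisis et al.~\cite{AKSV2024}
weaken the condition on the starting vector for a variant of PINVIT; they
include lower precision preconditioners but ignore errors in working precision.
Fattebert and Prokopenko~\cite{FP2026} bound the residual of a rounded exact
eigenvector and study the stability of LOBPCG experimentally. Closest to our
analysis of a single vector are the results on perturbed PINVIT by Rohwedder,
Schneider, and Zeiser~\cite{RSZ2011}, sharpened by Bachmayr, Kr\"amer, and
Pfeffer~\cite{BKP2026}, in which the algorithm controls the perturbations
through tolerances. We borrow from this line of work the idea of measuring a
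perturbation against the current residual. We are not aware of a convergence
theorem for block PINVIT or LOBPCG that includes the rounding errors of all
stages. Two difficulties arise. Rounding gives each column its own effective
preconditioner, so one cannot argue with linear combinations of the residuals.
Moreover, the Rayleigh--Ritz step perturbs the Ritz values to first order in
$\epsilon$, which is far more than the errors we want to resolve.

In this work, we prove such a theorem in a normwise error model. Put
$g=1-\lambda_k/\lambda_{k+1}$ and regard $k$ and $\gamma<1$ as fixed. Suppose
that $g>0$, that the initial guess is sufficiently good, and that
$\epsilon\kappa$ is sufficiently small. For $k=1$, the only condition on the
initial guess is $\rho(x_0)<\lambda_2$, with a margin that vanishes as
$\epsilon\to0$. Our results are the following.
\begin{enumerate}
\item Block PINVIT converges linearly until the relative Ritz value errors are
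$O(\epsilon^2\kappa^2/g)$ and the subspace error is $O(\epsilon\kappa/g)$. For
LOBPCG the corresponding levels are $O(\epsilon^2\kappa^2/g^2)$ and
$O(\epsilon\kappa/g^{3/2})$. No gaps among $\lambda_1,\dots,\lambda_k$ are
needed (Theorem~\ref{thm:main}).
\item If $\lambda_k/\lambda_1$ is bounded, LOBPCG reaches residuals of size
$O(\epsilon\sqrt{\kappa/g})\norm{A}_2$. Block PINVIT with a sufficiently
accurate lower precision Cholesky preconditioner reaches
$O(\epsilon)\norm{A}_2$, so it is backward stable
(Theorem~\ref{thm:residual}).
\item For $k=1$, the levels in the first item and the residual level of LOBPCG
are attained in the model. In particular, errors in the Rayleigh--Ritz step
alone can keep LOBPCG circling around the eigenvector
(Theorem~\ref{thm:lower}).
\end{enumerate}
For example, let $\epsilon=10^{-16}$, $\kappa=10^6$, $g=10^{-2}$, and ignore
constants. The guaranteed relative error of the Rayleigh quotient of the PINVIT
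iterate improves from $10^{-7}$ to $10^{-18}$.

Section~\ref{sec:algorithms} recalls the algorithms, and
Section~\ref{sec:model} sets up the error model. We prove the convergence
theorem in Section~\ref{sec:convergence} and the residual bounds in
Section~\ref{sec:residual}. Section~\ref{sec:examples} contains the worst-case
examples.

\section{Block PINVIT and LOBPCG algorithms}
\label{sec:algorithms}

Both algorithms maintain Ritz vectors $X=[x_1,\dots,x_m]$, $m\ge k$, with Ritz
values in increasing order. The first iterate comes from applying the
Rayleigh--Ritz method to the initial guess. One step forms the residuals of the
$m$ Ritz pairs and applies the preconditioner to them, which gives
$W=[w_1,\dots,w_m]$. It then computes an orthonormal basis $S$ from the columns
of
\begin{equation}
\label{eq:spaces}
X-W\quad\text{(block PINVIT)}
\qquad\text{or}\qquad
[X,P,W]\quad\text{(LOBPCG)}.
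\end{equation}
Here $[X,P]$ spans the current and the previous iterate. In the first step $P$
may be empty or supplied by the user. The $m$ smallest eigenvalues of
$S\trans AS$ and their eigenvectors define the next iterate.

By block PINVIT we always mean this version with a Rayleigh--Ritz
step~\cite{N2002} and with $m=k$. For LOBPCG any $m\ge k$ is allowed, and our
analysis follows the first $k$ columns.

\section{Mixed precision error model}
\label{sec:model}

Computed quantities carry a hat, and the subscript $+$ refers to the next
iterate. We write $\norm{\cdot}$ for the $2$-norm and
$\norm{x}_B=(x\trans Bx)^{1/2}$. The unit roundoffs of the working and the
lower precision are $\macheps_h$ and $\macheps_l$.

The model has two parameters, $\epsilon>0$ and $0\le\gamma<1$. In every step,
and for $j=1,\dots,k$, we require the following.
\begin{itemize}
\item[(M1)] There are $Z=[z_1,\dots,z_k]$ with $Z\trans Z=I$ and a symmetric
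$F$ with $\norm{F}\le\epsilon\norm{A}$ such that
$\norm{\hat x_j-z_j}\le\epsilon$ and
$Z\trans(A+F)Z=\hat\Theta:=\diag(\hat\theta_1,\dots,\hat\theta_k)$.
\item[(M2)] The computed residual is
$\hat r_j=A\hat x_j-\hat\theta_j\hat x_j+f_j$ with
$\norm{f_j}\le\epsilon\norm{A}$.
\item[(M3)] The preconditioned residual satisfies
$\norm{\hat w_j-A^{-1}\hat r_j}_A\le\gamma\norm{\hat r_j}_{A^{-1}}$.
\item[(M4)] There is a subspace $\cS$, the same for all $j$, with
$\dist(\hat x_j-\hat w_j,\cS)\le\epsilon(1+\norm{\hat w_j})$. The next iterate
satisfies (M1) with matrices $Z_+$ and $F_+$ such that the columns of $Z_+$ are
Ritz vectors of $A+F_+$ on $\cS$ for the $k$ smallest Ritz values.
\end{itemize}
For block PINVIT we have $\dim\cS=k$. Throughout, we abbreviate
\[
\delta:=\epsilon\kappa,\qquad\text{so that}\qquad
\epsilon\norm{A}=\delta\lambda_1.
\]

\subsection{Operations in working precision}

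In this section, $O(\cdot)$ hides a polynomial in $n$ and $m$. We assume that
$\macheps_h$ is small enough for the standard error bounds to apply, and that no
underflow or overflow occurs.

\begin{lemma}
\label{lem:model}
Suppose that all products with $A$ are formed explicitly, that the basis is
computed by Householder QR factorization of the matrix in~\eqref{eq:spaces},
and that the projected eigenvalue problem is solved by the symmetric QR
algorithm, all in working precision. Then \textup{(M1)}, \textup{(M2)}, and
\textup{(M4)} hold with $\epsilon=O(\macheps_h)$, independently of the number
of steps.
\end{lemma}

\begin{proof}
By~\cite[Theorem~19.4 and (19.13)]{H2002}, the computed basis is within
$O(\macheps_h)$ of a matrix $S$ with orthonormal columns, and each input column
$y$ is within $O(\macheps_h)\norm{y}$ of $\cS:=\Span(S)$. This holds however
ill-conditioned the input is. The symmetric QR algorithm is backward
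stable~\cite[Section~4.7]{LAPACK}. Hence the computed Ritz values are the
eigenvalues of a symmetric matrix $S\trans AS+G$ with
$\norm{G}=O(\macheps_h)\norm{A}$, where $G$ includes the error of forming the
projected matrix. The computed eigenvectors are within $O(\macheps_h)$ of an
orthogonal eigenvector matrix $C$ of $S\trans AS+G$.

Now $Z_+=SC(:,1:k)$ and $F_+=SGS\trans$ satisfy (M1) and the second part of
(M4), with bounds that do not involve earlier steps. The same argument applies
to the first iterate. In particular, $\norm{\hat x_j}=1+O(\macheps_h)$ and
$\lvert\hat\theta_j\rvert\le(1+O(\macheps_h))\norm{A}$ in every step. This
gives (M2) and, by the columnwise bound above, the first part of (M4).
\end{proof}

Other implementations, such as those in~\cite{DSYG2018,KMS2023}, are covered
whenever they satisfy the model. The setting of~\cite[Theorem~2]{KMS2023} is a
special case with $k=1$. After rescaling, take
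$z_1=\hat x_1=x_i/\norm{x_i}$, $\hat\theta_1=\rho(x_i)$, and $F=0$, and let
$\cS$ be spanned by the next computed vector. Then the model holds with
$\epsilon=\macheps_h+(1+\macheps_h)\epsilon_r$, where $\epsilon_r$ is the
constant of~\cite[Lemma~1]{KMS2023}.

\subsection{Preconditioning in lower precision}

Condition (M3) holds if $\hat w_j=T_j\hat r_j$ with
$\norm{I-A^{1/2}T_jA^{1/2}}\le\gamma$. The matrix $T_j$ may be nonsymmetric and
may change with the column and with the step.

Suppose that $\hat w_j$ is obtained from a Cholesky factorization of $A$ that
runs to completion in lower precision, followed by two triangular solves. Then
\cite[Theorem~10.4]{H2002} gives
\begin{equation}
\label{eq:chol}
(A+E_j)\hat w_j=\hat r_j,\qquad \norm{E_j}\le\epsilon_T\lambda_1,
\end{equation}
with $\epsilon_T=O(\macheps_l)\kappa$. The matrix $E_j$ also absorbs the
conversion of $A$ and $\hat r_j$ to lower precision. Since
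$\norm{\hat w_j-A^{-1}\hat r_j}_A\le\epsilon_T\norm{\hat w_j}_A$, condition (M3)
holds with $\gamma=\epsilon_T/(1-\epsilon_T)$ when $\epsilon_T<1/2$, as
in~\cite[Lemma~3]{KMS2023}.

\section{Convergence and attainable accuracy}
\label{sec:convergence}

In this section and the next, we assume (M1)--(M4) and $\delta\le1/100$. Let
$\Theta=Z\trans AZ$ have eigenvalues $\theta_1\le\dots\le\theta_k$. These are
the exact Ritz values of $A$ on $\Span(Z)$, and we follow their product. Define
\[
\Pi=\det\Theta,\qquad
\Lambda_1=\lambda_1\cdots\lambda_k,\qquad
\Lambda_2=\Lambda_1\frac{\lambda_{k+1}}{\lambda_k},\qquad
g=1-\frac{\Lambda_1}{\Lambda_2}.
\]
If $g>0$, our error measure is $s(\Pi)$, where $s$ is the increasing function
\[
s(t)=\biggl(\frac{t/\Lambda_1-1}{1-t/\Lambda_2}\biggr)^{1/2},
\qquad \Lambda_1\le t<\Lambda_2.
\]
For $k=1$, $s^2$ is a constant multiple of the usual ratio
$(\rho-\lambda_1)/(\lambda_2-\rho)$.

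The constants in our bounds depend on a level $L\ge\Lambda_1$, which will be an
upper bound for $\Pi$:
\begin{equation}
\label{eq:constants}
\chi=\begin{cases}1,&k=1,\\ \sqrt{L/\Lambda_1},&k>1,\end{cases}
\qquad
\tg=\chi(\gamma+4\delta),\qquad
\tau_*=\frac{9\chi\sqrt k\,\delta}{1-\tg},\qquad
g_L=1-\frac{L}{\Lambda_2}.
\end{equation}

\subsection{Estimates for a single vector}

We use the following result~\cite[Theorem~2.1]{AKNOZ2017}. Let $B$ be symmetric
positive definite with Rayleigh quotient $\rho(\cdot)$ and two smallest
eigenvalues $\beta_1<\beta_2$. Let $T$ be a real, not necessarily symmetric,
matrix with $\norm{I-B^{1/2}TB^{1/2}}\le\eta<1$. If $\beta_1<\rho(x)<\beta_2$,
then $y=x-T(Bx-\rho(x)x)$ satisfies $\rho(y)<\beta_2$ and
\begin{equation}
\label{eq:sharp}
\frac{\rho(y)-\beta_1}{\beta_2-\rho(y)}
\le\Bigl(\eta+(1-\eta)\frac{\beta_1}{\beta_2}\Bigr)^2
\frac{\rho(x)-\beta_1}{\beta_2-\rho(x)}.
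\end{equation}
The next lemma puts this bound and two classical arguments in the form we need.
Part~(a) contains Temple's inequality, and part~(b) quantifies the monotonicity
of PINVIT; compare~\cite[Section~4]{AKNOZ2017}.

\begin{lemma}
\label{lem:single}
Let $B$ be symmetric positive definite with eigenvalues
$\beta_1\le\beta_2\le\cdots$, let $x\ne0$, and let $\cY\ne\{0\}$ be a subspace.
Set
\[
\rho=\rho(x),\qquad v=\rho B^{-1}x,\qquad
\tau=\frac{\norm{x-v}_B}{\norm{x}_B},\qquad
\omega=\min_{y\in\cY}\frac{\norm{v-y}_B}{\norm{x}_B},
\]
and let $\rho_{\cY}$ be the smallest Ritz value of $B$ on $\cY$.
\begin{itemize}
\item[\textup{(a)}] We have $1+\tau^2=\norm{v}_B^2/\norm{x}_B^2\le\rho/\beta_1$.
If $0<a\le b$ and $B$ has no eigenvalue in $(a,b)$, then
$\tau^2\ge(\rho/a-1)(1-\rho/b)$.
\item[\textup{(b)}] We have $(1+\tau^2-\omega^2)\rho_{\cY}\le\rho$.
\item[\textup{(c)}] If $\beta_1<\rho<\beta_2$ and $\omega\le\eta\tau$ with
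$\eta<1$, then $\rho_{\cY}<\beta_2$ and~\eqref{eq:sharp} holds with $\rho_{\cY}$
in place of $\rho(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\norm{x}=1$, so that $\norm{x}_B^2=\rho$. Since $x\trans B(x-v)=0$, we
have $1+\tau^2=\norm{v}_B^2/\rho=\rho\,x\trans B^{-1}x\le\rho/\beta_1$. The
second claim in~(a) is a rearrangement of
\[
0\le x\trans(B-aI)(B-bI)B^{-1}x=\rho-a-b+ab\,\frac{1+\tau^2}{\rho}.
\]

Let $y$ be the $B$-orthogonal projection of $v$ onto $\cY$. Then
$\norm{y}_B^2=(1+\tau^2-\omega^2)\rho$, and (b) is trivial if $y=0$. Otherwise,
$\norm{y}_B^2=y\trans Bv=\rho\,y\trans x\le\rho\norm{y}$. Squaring gives
$\norm{y}_B^2\,\rho(y)\le\rho^2$, which proves~(b).

In~(c), the residual $r=Bx-\rho x=B(x-v)$ is nonzero. The matrix
$T=B^{-1}-(y-v)r\trans B^{-1}/\norm{r}_{B^{-1}}^2$ satisfies $x-Tr=y$ and
$\norm{I-B^{1/2}TB^{1/2}}=\omega/\tau\le\eta$. The claim follows
from~\eqref{eq:sharp} and $\rho_{\cY}\le\rho(y)$.
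\end{proof}

\subsection{Reduction of a block to a single vector}

We compare the subspace $\cS$ with one step of exact block inverse iteration.
Define
\[
R=[r_1,\dots,r_k]=AZ-Z\Theta,\qquad V=A^{-1}Z\Theta=Z-A^{-1}R.
\]
Let $Y$ be the $A$-orthogonal projection of $V$ onto $\cS$, let
$D=[d_1,\dots,d_k]=V-Y$, and put
\[
N=\Theta^{-1/2}R\trans A^{-1}R\,\Theta^{-1/2},\qquad
M=\Theta^{-1/2}D\trans AD\,\Theta^{-1/2}.
\]
Since the errors in different columns are unrelated, we compare only the traces
of $M$ and $N$.

\begin{lemma}
\label{lem:columns}
For $j=1,\dots,k$, we have $0<\hat\theta_j\le(1+\delta)\theta_k$ and
\begin{equation}
\label{eq:columns}
\norm{A-\hat\theta_jI}\le\norm{A},\qquad
\norm{\hat r_j-r_j}\le3\delta\lambda_1,\qquad
\norm{\hat w_j}_A\le2\bigl(\norm{r_j}_{A^{-1}}+3\delta\sqrt{\lambda_1}\bigr).
\end{equation}
Moreover,
$\sqrt{\trace M}\le(\gamma+4\delta)\sqrt{\trace N}+9\sqrt k\,\delta$.
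\end{lemma}

\begin{proof}
By (M1), $\norm{\hat\Theta-\Theta}\le\delta\lambda_1$. Since
$\Theta\succeq\lambda_1I$, it follows that
\begin{equation}
\label{eq:theta}
(1-\delta)\Theta\preceq\hat\Theta\preceq(1+\delta)\Theta,\qquad
(1-\delta)\lambda_1\le\hat\theta_j\le\theta_k+\delta\lambda_1.
\end{equation}
This proves the bounds on $\hat\theta_j$ and on $A-\hat\theta_jI$. Each of the
three terms in
\[
\hat r_j-r_j=f_j+(A-\hat\theta_jI)(\hat x_j-z_j)+Z(\Theta-\hat\Theta)e_j
\]
has norm at most $\delta\lambda_1$, where $e_j$ is the $j$th unit vector.

Set $a_j=\norm{r_j}_{A^{-1}}$ and $\nu=\delta\sqrt{\lambda_1}$. Then
$\norm{\hat r_j-r_j}_{A^{-1}}\le3\nu$, and (M3) yields
\[
\norm{\hat w_j}_A\le2(a_j+3\nu),\qquad
\norm{\hat w_j-A^{-1}r_j}_A\le\gamma a_j+6\nu.
\]
Note that $\epsilon\sqrt{\lambda_n}\le\nu$ and
$\nu\norm{\hat w_j}\le\delta\norm{\hat w_j}_A$. By (M1) and (M4),
\begin{align*}
\norm{d_j}_A
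&\le\norm{z_j-\hat x_j}_A+\norm{\hat w_j-A^{-1}r_j}_A
+\sqrt{\lambda_n}\,\dist(\hat x_j-\hat w_j,\cS)\\
&\le\nu+(\gamma a_j+6\nu)+\nu+\delta\norm{\hat w_j}_A
\le(\gamma+2\delta)a_j+(8+6\delta)\nu.
\end{align*}
From~\eqref{eq:theta} we obtain
\[
\trace M\le(1+\delta)\sum_{j=1}^k\frac{\norm{d_j}_A^2}{\hat\theta_j},\qquad
\sum_{j=1}^k\frac{a_j^2}{\hat\theta_j}\le\frac{\trace N}{1-\delta},\qquad
\sum_{j=1}^k\frac{\nu^2}{\hat\theta_j}\le\frac{k\delta^2}{1-\delta}.
\]
The triangle inequality in $\mathbb R^k$ now gives
\[
\sqrt{\trace M}\le\sqrt{\frac{1+\delta}{1-\delta}}\,
\Bigl((\gamma+2\delta)\sqrt{\trace N}+(8+6\delta)\sqrt k\,\delta\Bigr).
\]
The first factor is at most $1/(1-\delta)$, and the claim follows from
$\gamma<1$ and $\delta\le1/100$.
\end{proof}

It is classical that subspace iteration is the power method for a compound
matrix. We show that the trace bound suffices to carry this over to the inexact
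iteration. For $X\in\mathbb R^{n\times k}$, let $\wedge X$ be the vector of its
$k\times k$ minors, and let $\bm A$ be the $k$th compound matrix of $A$. We need
the following standard facts~\cite[Section~I.5]{B1997}. For $n\times k$ matrices
$X$, $X'$ and a $k\times k$ matrix $C$,
\[
\bm A(\wedge X)=\wedge(AX),\qquad
\wedge(XC)=\det(C)\,(\wedge X),\qquad
(\wedge X)\trans(\wedge X')=\det(X\trans X').
\]
The matrix $\bm A$ is symmetric, and its eigenvalues are the products
$\lambda_{j_1}\cdots\lambda_{j_k}$ with $j_1<\dots<j_k$. The two smallest are
$\Lambda_1$ and $\Lambda_2$. Similarly, let $\cY$ be the span of all $\wedge X$
with $\Span(X)\subseteq\cS$. The smallest Ritz value of $\bm A$ on $\cY$ is
\[
\Pi_{\cS}:=\text{the product of the $k$ smallest Ritz values of $A$ on $\cS$}.
\]
From now on, $\tau$ and $\omega$ denote the quantities of Lemma~\ref{lem:single}
for $B=\bm A$, $x=\wedge Z$, and this $\cY$. Note that $\norm{\wedge Z}=1$ and
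$\rho(\wedge Z)=\Pi$.

\begin{lemma}
\label{lem:compound}
We have
\begin{equation}
\label{eq:tau}
1+\tau^2=\det(I+N),\qquad\text{and hence}\qquad\trace N\le\tau^2.
\end{equation}
If $\Pi\le L$ and $\tg<1$, then
\begin{gather}
\omega\le\tg\tau+(1-\tg)\tau_*,\label{eq:omega}\\
\bigl(1+(1-\tg)(\tau^2-\tau_*^2)\bigr)\Pi_{\cS}\le\Pi.\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
The vector $v$ of Lemma~\ref{lem:single} is $\Pi\bm A^{-1}(\wedge Z)=\wedge V$.
Since $Z\trans R=0$, we have $V\trans AV=\Theta^{1/2}(I+N)\Theta^{1/2}$. Taking
determinants and using Lemma~\ref{lem:single}(a) proves~\eqref{eq:tau}.

By the definition of $Y$, we have
$Y\trans AV=Y\trans AY=\Theta^{1/2}(I+N-M)\Theta^{1/2}$ and $\wedge Y\in\cY$.
Therefore
\[
\omega^2\le\frac{\norm{{\wedge V}-{\wedge Y}}_{\bm A}^2}{\Pi}
=\det(I+N)-\det(I+N-M).
\]
For $k=1$ the right-hand side equals $\trace M$. For $k>1$, consider
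$C=(I+N)^{-1/2}M(I+N)^{-1/2}$. It satisfies $0\preceq C\preceq I$ because
$Y\trans AY\succeq0$. Hence $1-\det(I-C)\le\trace C\le\trace M$, and
\[
\omega^2\le(1+\tau^2)\trace M\le\frac{\Pi}{\Lambda_1}\trace M.
\]
In both cases $\omega\le\chi\sqrt{\trace M}$, so~\eqref{eq:omega} follows from
Lemma~\ref{lem:columns} and~\eqref{eq:tau}. By convexity,
$\omega^2\le\tg\tau^2+(1-\tg)\tau_*^2$, and Lemma~\ref{lem:single}(b)
gives~\eqref{eq:descent}.
\end{proof}

\subsection{The inexact Rayleigh--Ritz step}

If $\dim\cS=k$, then $\Pi_+=\Pi_{\cS}$. Otherwise $F_+$ affects which subspace
of $\cS$ is selected. The resulting loss is of second order in $\delta$.

\begin{lemma}
\label{lem:rr}
If $\Pi_{\cS}\le L<\Lambda_2$ and $4k\delta\le g_L$, then
\[
1-\frac{\Pi_+}{\Lambda_2}\ge\frac{g_L}{2}
\qquad\text{and}\qquad
\frac{\Pi_+}{\Pi_{\cS}}-1\le\frac{4k\delta^2}{g_L}.
\]
\end{lemma}

\begin{proof}
We have $(1-\delta)A\preceq A+F_+\preceq(1+\delta)A$. The min--max principle
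gives $(1-\delta)^k\Pi_+\le\det\hat\Theta_+\le(1+\delta)^k\Pi_{\cS}$. Since
$((1-\delta)/(1+\delta))^k\ge1-2k\delta\ge1-g_L/2$, we obtain
\[
\frac{\Pi_+}{\Lambda_2}\le\frac{1-g_L}{1-g_L/2}\le1-\frac{g_L}{2}.
\]

Let $S$ be an orthonormal basis of $\cS$, and write $A_S=S\trans AS$ and
$Z_+=SC$. By (M4), $(A_S+S\trans F_+S)C=C\hat\Theta_+$. Hence the residual of
$C$ with respect to $A_S$ is
\[
(I-CC\trans)A_SC=-(I-CC\trans)S\trans F_+SC,
\]
and its norm is at most $\delta\lambda_1$. Define $N_S$ and $\tau_S$ from
$(A_S,C)$ in the same way as $N$ and $\tau$ from $(A,Z)$. Since
$A_S\succeq\lambda_1I$, we have $\norm{N_S}\le\delta^2$. The
identity~\eqref{eq:tau}, whose proof does not use the error model, gives
$\tau_S^2\le(1+\delta^2)^k-1\le2k\delta^2$.

The smallest eigenvalue of the $k$th compound of $A_S$ is $\Pi_{\cS}$. By
interlacing, all its other eigenvalues are at least $\Lambda_2$. Therefore
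Lemma~\ref{lem:single}(a) yields
$(\Pi_+/\Pi_{\cS}-1)(1-\Pi_+/\Lambda_2)\le2k\delta^2$, which completes the
proof.
\end{proof}

\subsection{The convergence theorem}

We write $Z_i$, $\Pi_i$, and $\tau_i$ for the quantities belonging to the $i$th
iterate, and $s_i=s(\Pi_i)$. Let $U\in\mathbb R^{n\times k}$ contain orthonormal
eigenvectors for $\lambda_1,\dots,\lambda_k$, and let $\angle(Z_i,U)$ be the
largest principal angle.

\begin{theorem}
\label{thm:main}
Assume \textup{(M1)--(M4)} with $\delta\le1/100$, and let
$\lambda_k<\lambda_{k+1}$. Let $L$ satisfy $\Pi_0\le L<\Lambda_2$ and $\tg<1$,
with the constants of~\eqref{eq:constants}. Define
\[
q=\tg+(1-\tg)\frac{\lambda_k}{\lambda_{k+1}},\qquad
\sP=\frac{2\tau_*}{g_L},\qquad
\sR=\sP+\frac{\delta}{g_L}\sqrt{\frac{8k\,(1+s(L)^2)}{(1-\tg)\,g}}.
\]
Consider either of the following cases.
\begin{itemize}
\item[\textup{(a)}] In every step $\dim\cS=k$, as in block PINVIT. Set
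$s_*=\sP$.
\item[\textup{(b)}] The subspaces $\cS$ have any dimension, as in LOBPCG, and
$4k\delta\le g_L$. Set $s_*=\sR$.
\end{itemize}
If $s_*\le\min\{1,s(L)\}$, then for all $i\ge0$ we have $\Pi_i\le L$ and
\begin{equation}
\label{eq:main}
s_i\le s_*+q^i\max\{s_0-s_*,0\}.
\end{equation}
The Ritz values $\theta_j$ of $A$ on $\Span(Z_i)$ and the subspace error satisfy
\begin{equation}
\label{eq:errors}
\sum_{j=1}^k\frac{\theta_j-\lambda_j}{\lambda_j}
\le\frac{\Pi_i}{\Lambda_1}-1\le g\,s_i^2,
\qquad \sin\angle(Z_i,U)\le s_i.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\Pi_i\le L$. We first show that $\Pi_{\cS}<\Lambda_2$ and
\begin{equation}
\label{eq:exact}
s(\Pi_{\cS})\le\sP+q\max\{s_i-\sP,0\}.
\end{equation}
By Lemma~\ref{lem:single}(a),
\begin{equation}
\label{eq:temple}
\tau_i^2\ge\Bigl(\frac{\Pi_i}{\Lambda_1}-1\Bigr)
\Bigl(1-\frac{\Pi_i}{\Lambda_2}\Bigr)
\ge g_L\Bigl(\frac{\Pi_i}{\Lambda_1}-1\Bigr)\ge g_L^2s_i^2.
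\end{equation}

Suppose that $\tau_i>\tau_*$. Then $\Pi_i>\Lambda_1$, and~\eqref{eq:omega} reads
$\omega\le\eta\tau_i$ with $\eta=\tg+(1-\tg)\tau_*/\tau_i<1$. Using
Lemma~\ref{lem:single}(c), $1-q=(1-\tg)g$, and~\eqref{eq:temple}, we get
\[
s(\Pi_{\cS})\le\bigl(1-(1-\eta)g\bigr)s_i
=qs_i+(1-q)\frac{\tau_*s_i}{\tau_i}
\le qs_i+(1-q)\sP,
\]
which implies~\eqref{eq:exact}.

Suppose instead that $\tau_i\le\tau_*$. From $\sP\le1$ we get
$\tau_*^2\le g_L/4$. By~\eqref{eq:descent},
$\Pi_{\cS}\le\Pi_i/(1-\tau_*^2)<\Lambda_2$. Together with~\eqref{eq:temple},
this gives
\[
s(\Pi_{\cS})^2
\le\frac{\Pi_i/\Lambda_1-1+\tau_*^2}{1-\Pi_i/\Lambda_2-\tau_*^2}
\le\frac{2\tau_*^2/g_L}{g_L/2}=\sP^2.
\]
Thus~\eqref{eq:exact} always holds. Its right-hand side is at most
$\max\{s_i,\sP\}\le s(L)$, so $\Pi_{\cS}\le L$. In case~(a) we have
$\Pi_{i+1}=\Pi_{\cS}$, and~\eqref{eq:main} follows by induction.

In case~(b), we combine Lemma~\ref{lem:rr} with the identity
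$1+s(t)^2=(\Lambda_1^{-1}-\Lambda_2^{-1})/(t^{-1}-\Lambda_2^{-1})$ to obtain
\[
\frac{1+s_{i+1}^2}{1+s(\Pi_{\cS})^2}
=1+\frac{\Pi_{i+1}/\Pi_{\cS}-1}{1-\Pi_{i+1}/\Lambda_2}
\le1+\frac{8k\delta^2}{g_L^2}.
\]
With $h=\sR-\sP$, this implies $s_{i+1}^2\le s(\Pi_{\cS})^2+(1-q)h^2$. Set
$t_i=\max\{s_i-\sR,0\}$. Then $s(\Pi_{\cS})\le\sP+qt_i+qh$ by~\eqref{eq:exact},
and the triangle inequality in $\mathbb R^2$ yields
\[
s_{i+1}\le\sP+qt_i+\sqrt{q^2h^2+(1-q)h^2}\le\sR+qt_i.
\]
The right-hand side is at most $\max\{s_i,\sR\}\le s(L)$. Hence
$\Pi_{i+1}\le L$, and~\eqref{eq:main} again follows by induction.

The first part of~\eqref{eq:errors} follows from $\theta_j\ge\lambda_j$ and
$1-\Pi_i/\Lambda_2\le g$. For the second part, note that $\wedge U$ is a unit
eigenvector of $\bm A$ for $\Lambda_1$, and that
$c=\lvert\det(U\trans Z_i)\rvert$ is the product of the cosines of the principal
angles. Therefore $\Pi_i\ge c^2\Lambda_1+(1-c^2)\Lambda_2$, and
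\[
\sin^2\angle(Z_i,U)\le1-c^2
\le\frac{\Pi_i-\Lambda_1}{\Lambda_2-\Lambda_1}\le s_i^2.\qedhere
\]
\end{proof}

\begin{remark}
To read off the orders of magnitude, note that
\begin{equation}
\label{eq:level}
g_L=\frac{g}{1+(1-g)s(L)^2},\qquad \chi^2\le\frac{L}{\Lambda_1}\le1+g\,s(L)^2.
\end{equation}
Suppose that $s_0^2\le(1-\gamma)/2$, and choose $L$ with $s(L)^2=(1-\gamma)/2$.
Then $g_L\ge g/2$, and $\tg\le(1+\gamma)/2$ for $\delta\le(1-\gamma)/20$. Hence
\[
\sP=O(\epsilon\kappa/g),\qquad\sR=O(\epsilon\kappa/g^{3/2}),
\]
with constants depending only on $k$ and $\gamma$. All hypotheses hold if
$\epsilon\kappa\le cg$ in case~(a), or $\epsilon\kappa\le cg^{3/2}$ in
case~(b), where $c=c(k,\gamma)>0$. By~\eqref{eq:errors}, the limiting relative
Ritz value errors are $O(\epsilon^2\kappa^2/g)$ and
$O(\epsilon^2\kappa^2/g^2)$, respectively.

For $k=1$ we have $\tg=\gamma+4\epsilon\kappa$ for every $L$, so the
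iterate-dependent term~\eqref{eq:kms} has disappeared from the rate. Any
starting vector with $\rho(x_0)<\lambda_2$ is admissible for small $\epsilon$.
The same limiting errors follow by restarting the theorem from a later iterate
with a smaller $L$. For $k>1$, such restarts also bring $\chi$ close to one.
\end{remark}

\begin{remark}
The second-order bounds also hold for the span of the computed vectors
themselves. Write $[\hat x_1,\dots,\hat x_k]=Z+H$, where
$\norm{H}_{\mathsf F}\le\sqrt k\,\epsilon\le1/2$. This matrix has the same span
as $Z+K$ with $K=(I-ZZ\trans)H(I+Z\trans H)^{-1}$. We have $Z\trans K=0$ and
$\beta:=\norm{A^{1/2}K\Theta^{-1/2}}_{\mathsf F}\le2\epsilon\sqrt{k\kappa}$.
By~\eqref{eq:tau} and $\tau^2\le\Pi/\Lambda_1-1$, the product of the Ritz values
on this span is at most
\[
\det(\Theta+R\trans K+K\trans R+K\trans AK)
\le\Pi\exp(2\tau\beta+\beta^2)
\le\Pi\exp\bigl(g\,s(\Pi)^2+8k\epsilon^2\kappa\bigr).
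\]
The computed numbers $\hat\theta_j$, on the other hand, may differ from
$\theta_j$ by up to $\epsilon\norm{A}$.
\end{remark}

\section{Attainable residuals}
\label{sec:residual}

Stopping criteria, including the one in~\cite{KMS2023}, test the size of the
residuals relative to $\norm{A}$. We say that an iterate has \emph{relative
residual at most} $\mu$ if both $\norm{\hat r_j}$ and
$\norm{A\hat x_j-\hat\theta_j\hat x_j}$ are at most $\mu\norm{A}$ for
$j=1,\dots,k$. Define
\[
\vartheta=\frac{L}{\Lambda_1}\cdot\frac{\lambda_k}{\lambda_1}.
\]
If $\Pi\le L$, then $\theta_k\le\vartheta\lambda_1$, and~\eqref{eq:tau} gives
\begin{equation}
\label{eq:rj}
\norm{r_j}_{A^{-1}}^2=e_j\trans\Theta^{1/2}N\Theta^{1/2}e_j
\le\tau^2\vartheta\lambda_1.
\end{equation}

\begin{theorem}
\label{thm:residual}
Assume \textup{(M1)--(M4)} with $\delta\le1/100$, and let $L\ge\Pi_0$ be such
that $\tg<1$.
\begin{itemize}
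\item[\textup{(a)}] Suppose that $\dim\cS=k$ in every step,
that~\eqref{eq:chol} holds with $\epsilon_T<1/2$, and that
$12\sqrt{k\vartheta}\,\tau_*\le1$. Then some iterate has relative residual at
most
\[
\frac{153\,\chi k\,\vartheta^{3/2}}{1-\tg}\;\epsilon.
\]
No eigenvalue gap is required.
\item[\textup{(b)}] Under the hypotheses of Theorem~\ref{thm:main}\textup{(b)},
some iterate has relative residual at most
\[
\frac{27\,\chi\sqrt{k\vartheta}}{1-\tg}\,\sqrt{\frac{\kappa}{g_L}}\;\epsilon.
\]
\end{itemize}
If the hypotheses of the corresponding case of Theorem~\ref{thm:main} hold with
$s(L)\le1$, then such an iterate occurs within
$O\bigl(\log(1/\delta)/((1-\tg)g)\bigr)$ steps, with an absolute constant.
\end{theorem}

\begin{proof}
We repeatedly use $\epsilon\le\delta\le\tau_*/9$ and
$\tau_*\lambda_1=9\chi\sqrt k\,\epsilon\norm{A}/(1-\tg)$. By (M2)
and~\eqref{eq:columns}, both residuals in question are within
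$4\delta\lambda_1$ of $r_j$.

(a) As long as $\tau_i>2\tau_*$, inequality~\eqref{eq:descent} shows that each
step decreases $\log\Pi_i$ by at least
$\log(1+3(1-\tg)\tau_*^2)\ge(1-\tg)\tau_*^2$. Since $\Pi_i\ge\Lambda_1$, there
is a first iterate with $\tau\le2\tau_*$, and it satisfies $\Pi\le L$. We show
that the next iterate has the stated residual.

By~\eqref{eq:columns} and~\eqref{eq:rj},
$\norm{\hat w_j}\le4\sqrt\vartheta\,\tau_*+6\delta\le5\sqrt\vartheta\,\tau_*<1$.
From (M2) and~\eqref{eq:chol} we obtain
\[
(A-\hat\theta_jI)(\hat x_j-\hat w_j)=(E_j+\hat\theta_jI)\hat w_j-f_j,
\qquad
\norm{E_j+\hat\theta_jI}\le1.51\,\vartheta\lambda_1.
\]
Let $y_j'$ be the orthogonal projection of $\hat x_j-\hat w_j$ onto $\cS$. By
(M4), it differs from $\hat x_j-\hat w_j$ by at most $2\epsilon$. Hence
\begin{align*}
\norm{(A-\hat\theta_jI)y_j'}
&\le7.55\,\vartheta^{3/2}\tau_*\lambda_1+3\delta\lambda_1
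\le8\vartheta^{3/2}\tau_*\lambda_1,\\
\norm{y_j'-z_j}&\le3\epsilon+\norm{\hat w_j}\le6\sqrt\vartheta\,\tau_*.
\end{align*}
Thus $Y'=[y_1',\dots,y_k']$ satisfies $\norm{Y'-Z}\le1/2$. It is therefore a
basis of $\cS$, and $Z_+=Y'G$ with $\norm{G}\le2$. Consequently,
\[
R_+=(I-Z_+Z_+\trans)(AY'-Y'\hat\Theta)G,
\qquad
\norm{R_+}\le16\sqrt k\,\vartheta^{3/2}\tau_*\lambda_1.
\]
Adding $4\delta\lambda_1$ gives at most
$17\sqrt k\,\vartheta^{3/2}\tau_*\lambda_1$, as claimed.

(b) Set $\xi=(1-\tg)\tau_*^2/g_L$. Then $\xi\le1/4$ and
$4k\delta^2/g_L\le\xi/20$. If $\tau_i>2\tau_*/\sqrt{g_L}$, then
\eqref{eq:descent} and Lemma~\ref{lem:rr} give
\[
\Pi_{i+1}\le\frac{1+\xi/20}{1+3\xi}\,\Pi_i\le\frac{\Pi_i}{1+2\xi},
\]
so $\log\Pi_i$ decreases by at least $\xi$. Hence some iterate has
$\tau\le2\tau_*/\sqrt{g_L}$. For this iterate, \eqref{eq:rj} and
$\norm{r_j}\le\sqrt{\lambda_n}\norm{r_j}_{A^{-1}}$ yield
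$\norm{r_j}+4\delta\lambda_1\le3\tau_*\lambda_1\sqrt{\kappa\vartheta/g_L}$, as
claimed.

It remains to count the steps. If $s(L)\le1$, then $g/2\le g_L\le g$
by~\eqref{eq:level}. After $\lceil\log(1/\delta)/(1-q)\rceil$ steps,
Theorem~\ref{thm:main} gives $s_i\le s_*+\delta\le2s_*$, and hence
$\log(\Pi_i/\Lambda_1)\le4gs_*^2$. This is $O(\tau_*^2/g)$ in case~(a) and
$O(\tau_*^2/g^2)$ in case~(b). Dividing by the decrements found above shows that
$O(1/((1-\tg)g))$ further steps suffice.
\end{proof}

\begin{remark}
For $k=1$ and $\Pi_0\le2\lambda_1$ we can take $\vartheta=2$. The bound in~(a)
is then an absolute constant times $\epsilon/(1-\tg)$. For general $k$,
part~(a) can also be started from the first $k$ columns of any LOBPCG iterate
covered by Theorem~\ref{thm:main}. Under its hypotheses, finishing with block
PINVIT thus removes the factor $\sqrt{\kappa/g_L}$.
\end{remark}

\section{Worst-case examples}
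\label{sec:examples}

We now show that the dependence on $\epsilon$, $\kappa$, and $g$ in
Theorem~\ref{thm:main} and Theorem~\ref{thm:residual}(b) cannot be improved
under (M1)--(M4). The examples use errors permitted by the model. We do not
claim that a particular floating-point implementation commits these errors.

\begin{theorem}
\label{thm:lower}
Let $k=m=1$, $0<g\le1/8$, $\kappa\ge2$, and
$0<\delta=\epsilon\kappa\le g^{3/2}/2$. Let
\[
A=\diag(1,\lambda,\lambda,\kappa),\qquad\lambda=\frac1{1-g},
\]
and let the preconditioner $A^{-1}$ be applied exactly.
\begin{itemize}
\item[\textup{(a)}] There is a run of PINVIT satisfying \textup{(M1)--(M4)} in
which all iterates have the same Rayleigh quotient $\rho<\lambda$, and
\[
\sin\angle(Z_i,U)\ge\frac{7\delta}{8g},\qquad\rho-1\ge\frac{7\delta^2}{8g}.
\]
\item[\textup{(b)}] For suitable initial $X$ and $P$, there is a run of LOBPCG
satisfying \textup{(M1)--(M4)}, with errors only in the Rayleigh--Ritz step, in
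which all iterates have the same Rayleigh quotient $\rho<\lambda$, and
\[
\tan\angle(Z_i,U)\ge\frac{\delta}{4g^{3/2}},\qquad
\rho-1\ge\frac{\delta^2}{18g^2},\qquad
\norm{AZ_i-\rho Z_i}\ge\frac15\sqrt{\frac\kappa g}\;\epsilon\norm{A}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Here $U=e_1$, $\epsilon\norm{A}=\delta$, and $g<\lambda-1\le8g/7$.

(a) Take $x=(\cos\phi,\sin\phi,0,0)\trans$, where $0<\phi\le\pi/4$ and
$(\lambda-1)\sin\phi\cos\phi=\delta$. The residual of $x$ has norm $\delta$, so
(M2) permits $\hat r_1=0$, and the iteration stays at $x$. The bounds follow
from $\sin\phi\ge\delta/(\lambda-1)$ and $\rho-1=(\lambda-1)\sin^2\phi$.

(b) We construct iterates that rotate in the eigenspace of $\lambda$. Define
\[
c=1-\frac{2g}{1-1/\kappa},\qquad\sigma=\sqrt{1-c^2},\qquad
a=\frac{\delta}{(\lambda-1)\sigma}.
\]
Then $1/2\le c<1$ and $3g\le\sigma^2\le8g$. Hence $a\ge\delta/(4g^{3/2})$ and
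$a^2\le1/12$. Define $\rho\in(1,\lambda)$ and $b>0$ by
\begin{equation}
\label{eq:orbit}
\frac{\rho-1}{\lambda-\rho}=a^2\Bigl(1+\frac{c(1-c)}2\Bigr),\qquad
2(\kappa-\rho)b^2=(\lambda-\rho)a^2c(1-c).
\end{equation}
Then $x=(1,a,0,b)\trans$ has Rayleigh quotient $\rho$. The first ratio
in~\eqref{eq:orbit} is at most $1/8$, and so
\begin{equation}
\label{eq:orbit-bounds}
\lambda-\rho\ge\tfrac89(\lambda-1)>\delta,\qquad
\kappa-\rho\ge\tfrac37\kappa,\qquad b^2\le\tfrac1{48}a^2,\qquad
\norm{x}^2\le1.1.
\end{equation}
The orthogonal matrix
\[
Q=\begin{bmatrix}1&0&0&0\\0&c&-\sigma&0\\0&\sigma&c&0\\0&0&0&-1\end{bmatrix}
\]
commutes with $A$. We claim that $Z_i=Q^ix/\norm{x}$ is an admissible sequence
of iterates, with initial $P=Q^{-1}x$. By symmetry, it suffices to check the
step from $x$, with previous iterate $Q^{-1}x$, to $y=Qx$.

With $d=(0,a(1-c),0,2b)\trans$, the definition of $c$ gives
\begin{equation}
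\label{eq:d}
Q^{\pm1}x=x-d\pm a\sigma e_3,\qquad A^{-1}x=x-\tfrac12(1-1/\kappa)\,d.
\end{equation}
The preconditioned residual is $x-\rho A^{-1}x$. The exact search space of
LOBPCG is therefore
\[
\cS=\Span\{x,Q^{-1}x,A^{-1}x\}=\Span\{x,d,e_3\}=\Span\{y,d,e_3\}.
\]
Let $p=(\lambda-\rho)a\sigma(e_3-a\sigma e_1)$. Both $p$ and $(A-\rho I)y$ are
orthogonal to $y$. Both are orthogonal to $d$, by the second equation
in~\eqref{eq:orbit}. Their third components also agree. Hence $(A-\rho I)y-p$ is
orthogonal to $\cS$. Set
\[
F_+=-\frac{py\trans+yp\trans}{\norm{y}^2}.
\]
Then $F_+y=-p$, so $(\rho,y)$ is a Ritz pair of $A+F_+$ on $\cS$. Since
$\norm{e_3-a\sigma e_1}\le\norm{y}$, we have
$\norm{F_+}=\norm{p}/\norm{y}\le(\lambda-1)a\sigma=\delta$. By interlacing, the
second Ritz value of $A+F_+$ is at least $\lambda-\delta>\rho$. Thus $\rho$ is
the smallest one, and the step satisfies (M4).

Finally, $\tan\angle(x,e_1)\ge a$ and
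$\rho-1\ge a^2(\lambda-\rho)\ge\delta^2/(18g^2)$. Keeping only the last
component of the residual, and using~\eqref{eq:orbit}
and~\eqref{eq:orbit-bounds}, we find
\[
\frac{\norm{Ax-\rho x}^2}{\norm{x}^2}
\ge\frac{\kappa-\rho}{\norm{x}^2}\cdot\frac{\lambda-\rho}{\lambda-1}
\cdot\frac{\delta^2}{\lambda-1}\cdot\frac{c}{2(1+c)}
\ge\frac{3\kappa}{7.7}\cdot\frac89\cdot\frac{7\delta^2}{8g}\cdot\frac16
\ge\frac{\kappa\delta^2}{25g}.\qedhere
\]
\end{proof}

\begin{remark}
Both runs satisfy the hypotheses of Theorem~\ref{thm:main} when
$\delta/g^{3/2}$ is small enough. The run in~(b) can also be entered with an
empty initial $P$, if the first application of the preconditioner is slightly
inexact. Start from $x'=x+e_3$, with Rayleigh quotient $\rho'$ and residual
$r'$. By~\eqref{eq:d},
\[
A^{-1}r'=w'+\tfrac12\rho'(1-1/\kappa)\,d,\qquad
w'=(1-\rho')x+(1-\rho'/\lambda)e_3.
\]
As $\delta\to0$ with $g$ and $\kappa$ fixed, $d$ tends to zero while $w'$ has a
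nonzero limit. For small $\delta$, the choice $\hat w_1=w'/\norm{x'}$ thus
satisfies (M3) and~\eqref{eq:chol} with any prescribed $\gamma,\epsilon_T>0$.
The first search space is then $\Span\{x,e_3\}$, which produces the iterate $x$.
The second one is $\Span\{x,d,e_3\}$, as in the proof.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have extended the finite-precision theory of PINVIT from one vector to block
PINVIT and LOBPCG, under a normwise error model and for sufficiently good
initial guesses. The limiting Ritz value error is of second order in the working
precision. The lower precision enters this bound only through the
preconditioner quality $\gamma$. In the worst case permitted by the model,
LOBPCG is less accurate than PINVIT, by a factor $g^{-1/2}$ in the eigenvector
and, for a Cholesky preconditioner, by a factor $\sqrt{\kappa/g}$ in the
residual. Our rate for LOBPCG is that of PINVIT and involves $\lambda_{k+1}$.
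The analysis does not capture the acceleration due to $P$ or to the additional
$m-k$ columns.

\end{document}
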